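# How Euclidean Is a Deep Weight Space? A Transition at Logarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A Siamese model compares two unaligned objects by encoding each of them separately. We ask how accurately the distance between such encodings can reproduce the alignment distance between two MLPs of depth $M$ and width $d$. The answer changes when the width is about $\log M$. For fixed width, the optimal distortion is at most polylogarithmic in the depth, and it remains $M^{o(1)}$ as long as $d=o(\log M/\log\log M)$. Once $d/\log M\to\infty$, it is $(Md)^{1/2\pm o(1)}$, essentially the square root of the number of neurons.

We then show that the lower bound also constrains non-Siamese models. If a wreath-equivariant network computes the alignment distance, then its number of non-Siamese layers, multiplied by the product of the Lipschitz constants of its layers, is at least the optimal Siamese distortion.

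## 1 Introduction

Permuting the hidden neurons of an MLP does not change the function it computes. Two weight vectors are therefore compared through the *alignment distance*
$$\rho(v,w)=\min_{g\in G}\|gv-w\|,$$
where $G$ is the group of hidden-neuron permutations. This is the objective of weight matching (Ainsworth et al., 2023), for which Navon et al. (2024) trained a Siamese network. Sverdlov et al. (2025) characterized all linear layers for sets of unaligned symmetric elements. They found that weight spaces admit many non-Siamese layers, and that such layers help in learning distances and alignments.

This raises the question of how much a Siamese encoding of a weight space must lose. Let $c_2(M,d)$ be the infimum of all $D$ for which some map $F$, from MLPs of depth $M$ and width $d$ to a Hilbert space, satisfies
$$\rho(v,w)\le\|F(v)-F(w)\|\le D\,\rho(v,w)\qquad\text{for all }v,w.\tag{1}$$

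The role of depth is not obvious. The group grows exponentially with $M$. On the other hand, each permutation touches only two adjacent weight matrices, so an algorithm that sees both networks can compute $\rho$ by dynamic programming, in time linear in $M$ for fixed $d$. We show that an encoder that sees only one network can also exploit this chain structure, but only if the network is very narrow.

**Theorem 1.1.** *Let $M\to\infty$ and $d=d(M)\ge2$.*

1. *If $d$ is fixed, then $c_2(M,d)\le(\log M)^{O(1)}$. If $d=o(\log M/\log\log M)$, then $c_2(M,d)=M^{o(1)}$.*
2. *If $d/\log M\to\infty$, then $c_2(M,d)=(Md)^{1/2\pm o(1)}$.*
3. *If $d\ge M^{\varepsilon}$ for a fixed $\varepsilon>0$, then $\Omega_\varepsilon(\sqrt{Md})\le c_2(M,d)\le O(\sqrt{Md}\,\log(Md))$.*

The paper has three main results:

- An embedding of distortion $(Cd^2\log M)^{6d}$, built by induction on chains of subgroups (Theorem 4.1).
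- A lower bound which shows that, above logarithmic width, depth costs as much as width (Theorem 5.1).
- A reduction which transfers this lower bound to networks with non-Siamese layers (Theorem 6.1).

## 2 Related work

**Learning in Weight Spaces.** Equivariant layers for weight spaces were characterized by Navon et al. (2023) and Zhou et al. (2023), and through irreducible representations by Sverdlov et al. (2025). Dayan et al. (2026) proved that the resulting networks are universal on inputs in general position. These works do not bound distortion. General position does not reduce $c_2$, since a map satisfying (1) on a dense set extends to the whole space.

**Distortion of Orbit Spaces.** Quotients by finite groups have finite distortion (Eriksson-Bique, 2018), and max filtering gives the bound $O(|G|^{5/2}\sqrt{\log|G|})$ (Mixon & Qaddura, 2022). The closest work is Blum-Smith et al. (2025). They show that passing to the quotient of a metric space by a finite group $H$ increases distortion by at most a factor $\Upsilon(H)$, with $\Upsilon(S_2)=\sqrt2$. Applying this along a binary subdivision of the layers gives $c_2(M,d)\le\Upsilon(S_d)^{\lceil\log_2M\rceil}$, which is of order $\sqrt M$ already for $d=2$. They also derive lower bounds from stabilizers, an idea we use in Lemma 5.2. We know of no earlier bound for weight spaces that is subpolynomial in the depth, and of no earlier lower bound that grows with it.

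**Tools from Metric Embeddings.** Embedding a quotient through Gaussians placed on its orbits follows Haviv & Regev (2013) and Agarwal et al. (2020), who treat flat tori. Our lower bound combines the Fourier method of Khot & Naor (2006), the parity gadgets of Cai et al. (1992), sparse codes (Gallager, 1963) and concatenation (Forney, 1966). Induction on width is familiar from shortest-path metrics of bounded pathwidth (Lee & Sidiropoulos, 2013; Abraham et al., 2018). There the distortion is polynomial in the width, whereas here it can be exponential.

## 3 Preliminaries

Throughout, $d\ge2$, Hilbert spaces are separable, and $C$ is an absolute constant that may change between occurrences.

The weight space is $\mathcal V=\bigoplus_{m=1}^M(\mathbb R^{d\times d}\oplus\mathbb R^d)$ with the Euclidean norm. A tuple of permutations $g=(g_0,\dots,g_M)$ acts on layer $m$ by
$$(W_m,b_m)\mapsto(P_{g_m}W_mP_{g_{m-1}}^T,\;P_{g_m}b_m).$$
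A *layered group* is a product $G=G_0\times\dots\times G_M$ of subgroups of $S_d$. We write $\rho_G$ for the alignment distance of a group $G$, and $c_2(\mathcal V,G)$ for the infimum in (1). The quantity $c_2(M,d)$ corresponds to $G_0=G_M=\{1\}$ and $G_p=S_d$ otherwise. An invariant map that is $\alpha$-Lipschitz for the norm is also $\alpha$-Lipschitz for $\rho_G$.

**Reduction to one scale.** A *single-scale embedding with constant $\alpha\geq 1$* is an invariant $\alpha$-Lipschitz map $\psi$ into a Hilbert space such that $\rho_G(v,w)\ge1$ implies $\|\psi(v)-\psi(w)\|\ge1$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let $G\le S_n$ act on $\mathbb R^n$, $n\ge2$. If there is a single-scale embedding with constant $\alpha$, then $c_2(\mathbb R^n,G)\le C\alpha\sqrt{\log n}$.*

**Embeddings from noisy observations.** The Hellinger distance between densities is $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. It dominates total variation, and its square is jointly convex and subadditive over independent coordinates.

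A *channel* assigns to each input $u$ a probability density $P_u$ on a common space. It has *sensitivity* $\beta$ if $\mathrm{Hel}(P_u,P_{u'})\le\beta\|u-u'\|$. It *separates* two distinct orbits $Gv,Gw$ if there is a decoder which, for every $u\in Gv\cup Gw$, names the orbit of $u$ from one sample of $P_u$ with probability at least $3/4$. The decoder may depend on the two orbits.

**Lemma 3.2.** *For a channel of sensitivity $\beta$, the map $\Psi(v)=\big(|G|^{-1}\sum_gP_{gv}\big)^{1/2}$ is invariant and $\beta$-Lipschitz. If the channel separates $Gv$ and $Gw$, then $\|\Psi(v)-\Psi(w)\|\ge1/2$.*

*Proof.* The Lipschitz bound follows from joint convexity. The decoder shows that the two mixtures have total variation distance at least $1/2$. ∎

We use two facts about Gaussians of covariance $s^2I$ whose means are at distance $\Delta$. Their Hellinger distance is at most $\Delta/(2s)$. A sample from one is at least as likely under the other with probability at most $e^{-\Delta^2/(8s^2)}$. Both facts also hold for means in $\ell_2$ with independent noise in each coordinate, where densities exist by the Cameron–Martin theorem.

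These lemmas give a baseline that ignores the layer structure. We do not optimize its logarithmic factor.

**Corollary 3.3.** $c_2(M,d)\le C\sqrt{Md}\,\log(Md)$.

*Proof.* Take $P_u=N(u,s^2I)$ with $s^{-2}=8\log(4|G|)\le CMd\log d$. If $\rho(v,w)\ge1$, maximum likelihood over $Gv\cup Gw$ names the wrong orbit with probability at most $|G|e^{-1/(8s^2)}=1/4$. So $2\Psi$ is a single-scale embedding with constant $1/s$. Apply Lemma 3.1 with $n=Md(d+1)$. ∎

## 4 Narrow weight spaces

**Theorem 4.1.** *For all $M,d\ge2$, we have $c_2(M,d)\le(Cd^2\log M)^{6d}$.*

The baseline pays for a union bound over the entire group. We will instead decode along a binary tree, with at most $2(d!)^2$ competing candidates at each node. Where every permutation of a hidden layer extends to an approximate symmetry of the input, alignments of the two sides can be glued cheaply. Everywhere else, the approximate symmetries lie in a proper subgroup, and induction applies.

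Let $\mathrm{len}(H)$ be the largest number of strict inclusions in a chain of subgroups of $H$. Cameron et al. (1989) proved that $\mathrm{len}(S_d)=\lceil 3d/2\rceil-\nu(d)-1$, where $\nu(d)$ counts the ones in the binary expansion of $d$. In particular, $\mathrm{len}(S_d)\le3d/2$.

Let $D_r$ be the largest value of $c_2(\mathcal V,G)$ over depths at most $M$ and layered groups with $\mathrm{len}(G_p)\le r$ for all $p$. Then $D_0=1$. With $L=\lceil\log_2M\rceil+1$, it suffices to prove
$$D_r\le Cd^8L^4D_{r-1}\qquad(r\ge1).\tag{2}$$
Fix such a group $G$. Our bounds increase with the depth, so we write them for depth $M$.

### 4.1 Intervals and defects

An interval $I=[i,j]$ of positions in $\{0,\dots,M\}$ carries the layers $i+1,\dots,j$. Write $u_I$ for the restriction of $u$ to these layers. It is acted on by $G_I=G_i\times\dots\times G_j$. Put $\partial_Ig=(g_i,g_j)$, and let $G_I^\circ\le G_I$ be the kernel of $\partial_I$.

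Let $\rho_I$ and $\rho_I^\circ$ be the alignment distances between restrictions under $G_I$ and $G_I^\circ$, that is, with free and with fixed ends. Since $G_I^\circ$ is normal, $G_I$ acts by isometries for $\rho_I^\circ$.

Bisect $[0,M]$ repeatedly until single layers remain, and call the resulting intervals *nodes*. There are fewer than $2M$ nodes, and each layer lies in at most $L$ of them. Every interval splits into at most $2L$ nodes.

The *defect* of a node $J$ with children $J',J''$ is
$$e_J(v,w)=\rho_J(v,w)-\sqrt{\rho_{J'}(v,w)^2+\rho_{J''}(v,w)^2}\ \ge 0 .$$
For a leaf, set $e_J=\rho_J$. The defect depends only on the two orbits. By induction on the tree and Minkowski's inequality, $\rho_G$ is at most the sum, over the levels of the tree, of $(\sum_{J\text{ in the level}}e_J^2)^{1/2}$. Hence
$$\rho_G(v,w)^2\le L\sum_Je_J(v,w)^2.\tag{3}$$

### 4.2 Approximate symmetries

For $I=[i,j]$ and $\tau\in G_i\times G_j$, define
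$$\ell_I(\tau;u)=\min\{\|gu_I-u_I\|:\ g\in G_I,\ \partial_Ig=\tau\}.$$
Thus $\ell_I(\partial_Ig;u)=\rho_I^\circ(gu,u)$. The next lemma, proved in Appendix B, rounds the set of cheap boundary values to a subgroup in a stable way. Put $\kappa=4d^3$.

**Lemma 4.2.** *There is a channel with input $u_I$ and sensitivity $12d^4$ whose output is a subgroup $\Sigma_I\le G_i\times G_j$ satisfying, with probability one,*
$$\{\tau:\ell_I(\tau;u)\le1\}\ \subseteq\ \Sigma_I\ \subseteq\ \{\tau:\ell_I(\tau;u)\le\kappa\}.\tag{4}$$

### 4.3 Detecting a defect

**Proposition 4.3.** *For every node $J$ there is a channel with input $u_J$ and sensitivity at most $Cd^4LD_{r-1}$ which separates $G_Jv_J$ and $G_Jw_J$ whenever $e_J(v,w)\ge3\kappa\sqrt L$.*

*Proof.* All nodes in this proof are contained in $J$.

**The channel.** Draw the subgroups $\sigma=(\Sigma_I)_I$ independently by Lemma 4.2. Define
$$K=\{g\in G_J:\ \partial_Ig\in\Sigma_I\text{ for every node }I\},$$
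and let $H_p\le G_p$ be the projection of the group $K$ to position $p$. Call $p$ *loose* if $H_p=G_p$. Call a node *tight* if none of its interior positions is loose. Leaves are tight, and so are the children of tight nodes. These notions depend only on $\sigma$.

For a tight node $I=[i,j]$, every factor of the layered group
$$H_I^\circ=\{1\}\times H_{i+1}\times\dots\times H_{j-1}\times\{1\}$$
has length at most $r-1$. So for every $\sigma$ and every tight $I$ we can fix in advance a map $f_I=f_{I,\sigma}$ into $\ell_2$ with
$$\rho_I^\circ(x,x')\le\rho_{H_I^\circ}(x,x')\le\|f_I(x)-f_I(x')\|\le2D_{r-1}\,\rho_{H_I^\circ}(x,x').\tag{5}$$
The channel outputs $\sigma$ and, for each tight $I$, an independent Gaussian sample $y_I$ with mean $f_I(u_I)$ and variance $s^2$ per coordinate, where
$$s^{-2}=128\log\big(16M(d!)^2\big)\le Cd^2L.$$

By the triangle inequality, the Hellinger distance between two output laws is at most the distance between the laws of $\sigma$, plus the largest distance between the conditional laws given $\sigma$. Each layer lies in at most $L$ nodes. The sensitivity is therefore at most $\sqrt L\,(12d^4+D_{r-1}/s)\le Cd^4LD_{r-1}$.

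**The decoder.** Let the true input be $u\in G_Jv_J\cup G_Jw_J$. Process the tight nodes from the leaves upward. At a node $I$, let $A_I$ consist of those $z\in G_Iv_I\cup G_Iw_I$ whose restrictions to both children have been accepted. At a leaf there is no condition. If $A_I$ is nonempty, choose $\hat z\in A_I$ whose mean $f_I(\hat z)$ makes $y_I$ most likely. *Accept* those $z\in A_I$ with $\|f_I(z)-f_I(\hat z)\|\le1/4$.

Finally, name the orbit of any $z\in G_Jv_J\cup G_Jw_J$ whose restrictions to all tight nodes are accepted. If there is none, answer arbitrarily.

Call $I$ *successful* if its children, if any, are successful and $\|f_I(\hat z)-f_I(u_I)\|\le1/4$. In that case $u_I$ is accepted, and by (5) every accepted $z$ satisfies
$$\rho^\circ_{I'}(z,u)\le1/2\qquad\text{for all nodes }I'\subseteq I.\tag{6}$$

**Few candidates compete.** Suppose that the children of a tight node $I$, if any, are successful. We claim that $f_I$ takes at most $2(d!)^2$ values on $A_I$.

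Write each element of $A_I$ as $gv_I$ or $gw_I$, and classify it by the choice of $v$ or $w$ and by $\partial_Ig$. There are at most $2(d!)^2$ classes. Two elements $z,z'$ of one class satisfy $z'=hz$ for some $h\in G_I^\circ$. Extend $h$ by the identity to $G_J$. For a node $I'\subsetneq I$, applying (6) at a child of $I$ gives
$$\ell_{I'}(\partial_{I'}h;u)=\rho^\circ_{I'}(hu,u)\le\rho_{I'}^\circ(hu,hz)+\rho^\circ_{I'}(z',u)\le1.$$
So $\partial_{I'}h\in\Sigma_{I'}$ by (4). Every other node $I'$ has no endpoint in the interior of $I$, so $\partial_{I'}h=1$. Thus $h\in K$, and therefore $h\in H_I^\circ$. By (5), $f_I(z')=f_I(z)$, which proves the claim.

Given $\sigma$, the noise in $y_I$ is independent of $A_I$ and of the success of the children. Hence the probability that the children succeed and $I$ fails is at most
$$2(d!)^2e^{-1/(128s^2)}=\frac1{8M}.$$
With probability at least $3/4$, all tight nodes are successful.

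**The answer is correct.** On this event $u$ passes the final test. Suppose that some $z$ in the other orbit also passes. If $J$ is a leaf, (6) gives $e_J(v,w)\le1/2$, a contradiction.

Otherwise let $J=[i,j]$ have children $J'=[i,m]$ and $J''=[m,j]$. Let $p$ be the last loose position in $[i,m]$, or $i$ if there is none. Let $q$ be the first loose position in $[m,j]$, or $j$ if there is none. We align $u$ to $z$ separately on $[i,p]$, $[p,q]$ and $[q,j]$, omitting any piece that has no layers.

The interval $[p,q]$ splits into at most $2L$ tight nodes. Concatenating the fixed-end alignments from (6) gives an alignment on $[p,q]$ that is the identity at $p$ and $q$ and has error at most $\sqrt L$.

Suppose $p>i$, so that $p$ is loose. Let $g$ be an optimal alignment on $[i,p]$. Its error is at most $\rho_{J'}(u,z)$. Choose $h\in K$ with $h_p=g_p^{-1}$, and split $[i,p]$ into at most $2L$ nodes. By (4), we can change $h$ in the interiors of these nodes so that
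$$\|hu_{[i,p]}-u_{[i,p]}\|\le\kappa\sqrt{2L}.$$
Then $gh$ is the identity at $p$, and its error on $[i,p]$ is at most $\rho_{J'}(u,z)+\kappa\sqrt{2L}$. The same argument applies to $[q,j]$.

The three alignments agree at $p$ and $q$, so they define an element of $G_J$. By Minkowski's inequality,
$$\rho_J(u,z)\le\sqrt{\rho_{J'}(u,z)^2+\rho_{J''}(u,z)^2}+(2\kappa+1)\sqrt L .$$
This contradicts $e_J(u,z)=e_J(v,w)\ge3\kappa\sqrt L$. ∎

### 4.4 Assembling the embedding

*Proof of Theorem 4.1.* Apply Lemma 3.2 to Proposition 4.3, and rescale the input by $3\kappa\sqrt L$. This gives invariant maps $\Psi_J$ with Lipschitz constant $\beta\le Cd^7L^{3/2}D_{r-1}$, such that $e_J(v,w)\ge1$ implies $\|\Psi_J(v_J)-\Psi_J(w_J)\|\ge1/2$. Define
$$\psi(v)=\bigoplus_J\bigoplus_{t=0}^{L}2^{-t}\,\Psi_J(2^tv_J).$$
This map is invariant and $\beta\sqrt{L(L+1)}$-Lipschitz.

Suppose $\rho_G(v,w)\ge1$. By (3), $\sum_Je_J^2\ge1/L$. The nodes with $e_J<2^{-L}$ contribute at most $2M\cdot4^{-L}\le1/(2L)$ to this sum. Every other node has a $t\in\{0,\dots,L\}$ with $\frac12\min(e_J,1)\le2^{-t}\le e_J$. Therefore
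$$\|\psi(v)-\psi(w)\|^2\ge\frac1{16}\sum_{e_J\ge2^{-L}}\min(e_J,1)^2\ge\frac1{32L}.$$
So $\sqrt{32L}\,\psi$ is a single-scale embedding with constant $Cd^7L^3D_{r-1}$. Since $\log\dim\mathcal V\le CdL$, Lemma 3.1 gives (2). Iterating (2) at most $3d/2$ times proves the theorem. ∎

## 5 Wide weight spaces

**Theorem 5.1.** *Let $k\ge0$ and $a\ge2$ be integers with $M\ge4a^k$ and $d\ge48(k+1)a$. Then*
$$c_2(M,d)\ge10^{-5k-6}\sqrt{a^kd}.$$

We first show that a weight space contains the quotient of a Hamming cube by any code that can be generated with little memory. We then give such a code whose quotient is far from Euclidean.

### 5.1 Codes as stabilizers

An *XOR circuit* is a sequence of registers, each a list of bits. Every bit is either free or is the XOR of a set of at most four bits of the previous register. The first register has only free bits. Some $N$ bits, in any registers, are marked as outputs. As the free bits vary, the outputs range over a linear code $\mathcal C\subseteq\mathbb F_2^N$. We write $|x|$ for Hamming weight.

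**Lemma 5.2.** *If the circuit has at most $M/2$ registers, each of at most $d/16$ bits, then there is a map $v:\mathbb F_2^N\to\mathcal V$ with*
$$\rho(v(x),v(x'))^2=2\min_{c\in\mathcal C}|x+x'+c|.$$

*Proof.* Place register $t$ in hidden layer $2t-1$. Represent each bit by a cell of two neurons, labelled $0$ and $1$.

For a bit that is the XOR of $j\le4$ inputs, place a gate cell of $2^j$ neurons, labelled by $\mathbb F_2^j$, in the preceding hidden layer. Join the gate neuron $y$, with weight one, to neuron $y_i$ of the $i$-th input for each $i$, and to neuron $y_1+\dots+y_j$ of the computed bit. All other weights are zero. Unused neurons form singleton cells. Choose biases that are constant on cells and distinct between cells, and call this network $v^0$.

An element of the stabilizer of $v^0$ preserves each cell, so it acts on each bit cell by adding an element of $\mathbb F_2$. The incoming weights of a gate force it to translate the gate cell by the shifts of the inputs. The outgoing weights then force the shift of the computed bit to be their XOR. Conversely, every evaluation of the circuit defines such an element. So the stabilizer acts on the output cells exactly as $\mathcal C$.

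Let $b(x)\in\mathcal V$ have bias one at neuron $x_i$ of the $i$-th output cell, for each $i$, and zeros elsewhere. Set $v(x)=\lambda v^0+b(x)$. For large $\lambda$, all optimal alignments between these finitely many networks lie in the stabilizer of $v^0$. The formula follows from $\|b(x)-b(x')\|^2=2|x+x'|$. ∎

### 5.2 Recursive sharing of a bit

Put $\delta=10^{-5}$. The following standard fact is proved in Appendix C.

**Lemma 5.3.** *For every $n\ge2$ there are a matrix $A\in\mathbb F_2^{n\times\lfloor n/2\rfloor}$, with at most three ones in each row, and a vector $u\in\mathbb F_2^n$ such that:*

1. *$|u+Ay|>\delta n$ for every $y$;*
2. *$|\omega|>\delta n$ for every $\omega\ne0$ with $\omega^TA=0$.*

*Proof of Theorem 5.1.* Let $a'=\lfloor d/48\rfloor\ge(k+1)a$. Take a rooted tree whose vertices at depths $0,\dots,k-1$ have $a$ children, and whose vertices at depth $k$ have $a'$ children, all leaves. There are $N=a^ka'$ leaves.

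Give the root a bit. A vertex with bit $s$ and $n$ children chooses free bits $y$ and gives its children the coordinates of $su+Ay$, with $A,u$ from Lemma 5.3. Let $E(s)$ be the set of leaf words that can arise from root bit $s$. By linearity, $\mathcal C=E(0)$ is a code and $E(1)=u^*+\mathcal C$ is a coset.

**The code fits in the weight space.** Give the root the bit $0$, which need not be stored, and expand the internal vertices in depth-first order. Use one register before each expansion and one after the last, so at most $2a^k\le M/2$ in total. A register holds:

- the bits of internal vertices that have been created but not yet expanded, at most $ka$ in all;
- the free bits for the next expansion;
- the leaf bits created by the previous expansion, which are marked as outputs.

This is at most $3a'\le d/16$ bits. Each non-free bit is a copy or a coordinate of some $su+Ay$, so it is an XOR of at most four bits of the previous register. Hence Lemma 5.2 applies.

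**Two distance bounds.** Let $\Delta=\delta^{k+1}N$. Every word in $E(1)$ has weight at least $\Delta$, because a vertex with bit $1$ passes a $1$ to more than a $\delta$ fraction of its children.

Say that $z\in\mathbb F_2^N$ *reads the root* if $\langle z,x\rangle=s$ for both values of $s$ and all $x\in E(s)$. We claim that then $|z|\ge\Delta$. Split $z$ into blocks $z^1,\dots,z^n$ according to the children of the root, and let $E'(s')$ be the set of words below a child with bit $s'$. Taking $s=0$ and $y=0$ shows that each $z^i$ is orthogonal to $E'(0)$. So $\langle z^i,x\rangle=\omega_is'$ on $E'(s')$ for some $\omega_i\in\mathbb F_2$. It follows that
$$\langle\omega,su+Ay\rangle=s\qquad\text{for all }s,y.$$
Thus $\omega\neq0$ and $\omega^TA=0$. By Lemma 5.3, more than $\delta n$ of the blocks read the roots of their subtrees. The claim follows by induction on the height.

**Fourier analysis.** Let $F$ satisfy (1) and put $f(x)=F(v(x))$. Since $f$ is $\mathcal C$-periodic, $\hat f(z)=0$ unless $z\perp\mathcal C$. Such a $z$ reads the root exactly when $\langle z,u^*\rangle=1$. For uniform $x$, Parseval's identity gives
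$$
\begin{aligned}
2\Delta&\le\mathbb E\|f(x+u^*)-f(x)\|^2=4\sum_{z\text{ reads the root}}\|\hat f(z)\|^2\\
&\le\frac4\Delta\sum_z|z|\,\|\hat f(z)\|^2=\frac1\Delta\sum_{i=1}^N\mathbb E\|f(x+e_i)-f(x)\|^2\le\frac{2ND^2}{\Delta},
\end{aligned}
$$
where $e_i$ is the $i$-th unit vector. Hence $D\ge\delta^{k+1}\sqrt N$. The theorem follows from $a'\ge d/96$. ∎

### 5.3 The transition

*Proof of Theorem 1.1.* Part 1 follows from Theorem 4.1. The upper bounds in parts 2 and 3 are Corollary 3.3.

For the lower bound in part 2, fix $a$ and take $k=\lfloor\log_a(M/4)\rfloor$. Theorem 5.1 applies for all large $M$ and gives
$$c_2(M,d)\ge10^{-6}\,M^{-5/\log_{10}a}\sqrt{Md/(4a)}.$$
Since $a$ can be arbitrarily large, part 2 follows.

For part 3, take $k=\lceil2/\varepsilon\rceil$ and $a=\lfloor(M/4)^{1/k}\rfloor$. For large $M$, Theorem 5.1 applies and $a^k\ge M/2^{k+2}$. ∎

**Example.** Let $M=2^d$ with $d$ large. Taking $a=10^{12}$ and $k=\lfloor d/(48a)\rfloor-1$ in Theorem 5.1, and using Theorem 4.1, we get
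$$2^{\Omega(d)}\le c_2(2^d,d)\le2^{O(d\log d)}.$$
So the exponential dependence on the width in Theorem 4.1 cannot be removed.

## 6 Non-Siamese layers

A pair of unaligned weight vectors is acted on by the wreath product $G\wr S_2$. Let $\mathcal U$ be a finite-dimensional orthogonal representation of $G$. By Theorem 5.2 of Sverdlov et al. (2025), every linear $G\wr S_2$-equivariant map on $\mathcal U^2$ has the form
$$\mathcal L(x,y)=\big(Sx+B(x+y),\ Sy+B(x+y)\big),\tag{7}$$
where $S$ and $B$ are linear and $G$-equivariant, and $B(gx)=Bx$ for all $g$.

Consider a network that applies $\Phi_0,\mathcal L_1,\Phi_1,\dots,\mathcal L_T,\Phi_T$ in this order. Each $\mathcal L_t$ has the form (7). Each $\Phi_t$ is an arbitrary Lipschitz $G$-equivariant map between orthogonal representations, applied to both elements separately. It may contain any number of Siamese layers, biases and activations. The last map is scalar and invariant, and the output $\mathcal N(v,w)$ is the average of the two scalars. Put
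$$\Lambda=\prod_{t=0}^T\mathrm{Lip}(\Phi_t)\prod_{t=1}^T\|\mathcal L_t\|.$$

**Theorem 6.1.** *If $\mathcal N(v,v)=0$ and $\mathcal N(v,w)\ge\rho(v,w)$ for all $v,w$, then $T\Lambda\ge c_2(M,d)$.*

*Proof.* For a layer (7), let $\bar S=S+2B$. Evaluating $\mathcal L$ on $(x,x)$ and $(x,-x)$ shows that $\|\bar S\|,\|S\|\le\|\mathcal L\|$, and so $\|B\|\le\|\mathcal L\|$. Moreover,
$$\mathcal L(x,y)=(\bar Sx,\bar Sy)+\big(B(y-x),\,B(x-y)\big).\tag{8}$$

Let $(x_t(v),x_t(v))$ be the input of $\mathcal L_t$ when the network is run on $(v,v)$. Let $\lambda_t$ be the product of the Lipschitz constants of the maps $\Phi_t,\mathcal L_{t+1},\dots,\Phi_T$. Then $F_t(v)=\lambda_tB_tx_t(v)$ is invariant and $\Lambda$-Lipschitz.

Let $\mathcal N_t$ be the network in which $\mathcal L_1,\dots,\mathcal L_t$ are replaced by the Siamese layers $\bar S_1,\dots,\bar S_t$. Then $\mathcal N_0=\mathcal N$, and
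$$\mathcal N_T(v,w)=\tfrac12\big(\mathcal N(v,v)+\mathcal N(w,w)\big)=0.$$
In both $\mathcal N_{t-1}$ and $\mathcal N_t$, the $t$-th linear layer receives $(x_t(v),x_t(w))$. The final average is $2^{-1/2}$-Lipschitz, so (8) gives
$$|\mathcal N_{t-1}(v,w)-\mathcal N_t(v,w)|\le\|F_t(v)-F_t(w)\|.$$
Summing over $t$, the map $F=\sqrt T\bigoplus_tF_t$ satisfies
$$\rho(v,w)\le\sum_t\|F_t(v)-F_t(w)\|\le\|F(v)-F(w)\|\le T\Lambda\,\rho(v,w).\qquad∎$$

Although $\rho$ is $1$-Lipschitz in each argument, computing it above logarithmic width therefore requires $T\Lambda\ge(Md)^{1/2-o(1)}$. If Hilbert-valued invariant features are allowed, Theorem 6.1 is sharp up to a factor of two. Given $F$ as in (1), take $\Phi_0=F$, $\mathcal L_1(x,y)=(x-y,y-x)$ and $\Phi_1=\|\cdot\|$, so that $T\Lambda\le2D$.

**Conclusion.** The chain structure of an MLP helps a Siamese encoder only up to roughly logarithmic width. Beyond that, the distortion is governed by the total number of neurons. Our results locate the transition only up to a factor of $\log\log M$, and they do not decide whether $c_2(M,d)$ stays bounded for fixed $d$. The upper bounds are existence results: we do not claim that the embeddings are efficiently computable, or that standard weight space layers realize them.

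## A Proof of the reduction to one scale

We prove Lemma 3.1 by splitting a vector into equivariant pieces, one for each scale. Write $x^\uparrow$ for the increasing rearrangement of $x\in\mathbb R^n$, and let $r_i=i-(n+1)/2$. The function
$$h(x)=\langle r,x^\uparrow\rangle=\tfrac12\sum_{i<j}|x_i-x_j|$$
is convex, symmetric and $n^{3/2}$-Lipschitz. For $a>0$, define
$$Q_av=\arg\min_x\ \tfrac12\|x-v\|^2+a\,h(x),\qquad R_av=v-Q_av .$$
Up to normalization, $R_a$ is the soft rank map of Blondel et al. (2020). Both maps are $S_n$-equivariant and vanish at $0$.

**Lemma A.1.** *For all $v,w$ and $a,b>0$:*

1. $\|Q_av-Q_aw\|^2+\|R_av-R_aw\|^2\le\|v-w\|^2$;
2. $\|R_av\|\le an^{3/2}$;
3. $Q_bQ_a=Q_{a+b}$;
4. $|(R_av)_i-(R_av)_j|\ge\min(|v_i-v_j|,a)$ *for all $i,j$.*

*Proof.* By optimality, $R_av$ is a subgradient of $ah$ at $Q_av$. This gives part 2. Monotonicity of subgradients gives $\langle Q_av-Q_aw,R_av-R_aw\rangle\ge0$, which is part 1.

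For parts 3 and 4 we may assume that $v$ is sorted. Sorting $x$ does not increase the objective, so $Q_av$ is sorted. It is therefore the projection of $y=v-ar$ onto the cone of sorted vectors. The partial sums of this projection form the greatest convex minorant, on $\{0,\dots,n\}$, of the partial sums $Y$ of $y$ (Barlow et al., 1972).

The partial sums $Z$ of $r$ are convex. So a convex sequence lies below $Y-bZ$ if and only if it lies below $\mathrm{gcm}(Y)-bZ$, where $\mathrm{gcm}$ is the greatest convex minorant. This proves part 3.

Let $x=Q_av$. If $x_i=x_{i+1}$, then $(R_av)_{i+1}-(R_av)_i=v_{i+1}-v_i$. Otherwise the minorant has a corner at $i$, so it touches $Y$ there. This gives $x_i\ge y_i$ and $x_{i+1}\le y_{i+1}$, and hence $(R_av)_{i+1}-(R_av)_i\ge a(r_{i+1}-r_i)=a$. Summing consecutive gaps proves part 4. ∎

*Proof of Lemma 3.1.* Let $\psi$ be the single-scale embedding, translated so that $\psi(0)=0$. Put $k=\lceil\log_2(8n^{3/2})\rceil$. For $j\in\mathbb Z$, define
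$$B_j=Q_{2^{j-k}}-Q_{2^j}=R_{2^j}-R_{2^{j-k}},\qquad
F(v)=v^\uparrow\oplus\bigoplus_{j\in\mathbb Z}2^{j-1}\psi\big(2^{1-j}B_jv\big).$$

**Upper bound.** Let $q_j=\|Q_{2^j}v-Q_{2^j}w\|^2\in[0,\|v-w\|^2]$. By part 3, $B_j=R_{2^j-2^{j-k}}\,Q_{2^{j-k}}$. So part 1 gives $\|B_jv-B_jw\|^2\le q_{j-k}-q_j$. The sum telescopes in each residue class modulo $k$, and
$$\sum_j\|B_jv-B_jw\|^2\le k\|v-w\|^2.$$
Thus $F$ is well defined (take $w=0$), invariant, and $\sqrt{1+k\alpha^2}$-Lipschitz.

**Lower bound.** Let $\rho=\rho_G(v,w)>0$. We show that $\|F(v)-F(w)\|\ge\rho/16$. This is clear if $\|v^\uparrow-w^\uparrow\|\ge\rho/16$. Otherwise some $\pi\in S_n$ satisfies $\|\pi v-w\|<\rho/16$.

Choose $a=2^j\in(\rho/4,\rho/2]$. For every $g\in G$ we have $\|gv-\pi v\|\ge a$, so part 4 gives
$$\|gR_av-\pi R_av\|^2\ge\sum_i\min\big(|(gv)_i-(\pi v)_i|,\,a\big)^2\ge a^2.$$
Since $R_a$ is equivariant and $1$-Lipschitz, $\rho_G(R_av,R_aw)\ge a-\rho/16\ge3a/4$. By part 2, $B_j$ differs from $R_a$ by at most $a/8$ everywhere. Hence $\rho_G(B_jv,B_jw)\ge a/2$, and the $j$-th components of $F(v)$ and $F(w)$ are at distance at least $a/2\ge\rho/8$.

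The distortion is therefore at most $16\sqrt{1+k\alpha^2}$. ∎

## B Proof for approximate symmetries

We first show that approximate symmetries of a weight vector generate a group of approximate symmetries, with a loss that does not depend on the depth.

**Lemma B.1.** *Suppose that $g^1,\dots,g^k\in G_I$ satisfy $\|g^tu_I-u_I\|\le\eta$ for all $t$. Then $\|gu_I-u_I\|\le d^2\sqrt k\,\eta$ for every $g$ in the group they generate.*

*Proof.* Let $O$ be an orbit of this group on the coordinates. It lies in one weight matrix or one bias vector, so $|O|\le d^2$. Put $E_O=\sum_t\sum_{x\in O}(u_{g^tx}-u_x)^2$.

Any $x,x'\in O$ are joined by a simple path of fewer than $|O|$ edges of the form $\{z,g^tz\}$. By Cauchy–Schwarz, $(u_x-u_{x'})^2\le|O|E_O$. Therefore
$$\|gu_I-u_I\|^2\le\sum_O|O|^2E_O\le d^4k\eta^2.\qquad∎$$

*Proof of Lemma 4.2.* Put $N=2d^2$, so that $|G_i\times G_j|\le2^N$. Each new generator at least doubles a subgroup. So every generating set of a subgroup contains a generating subset of size at most $N$. In particular, there are at most $2^{N^2}$ subgroups.

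Abbreviate $\ell(\tau)=\ell_I(\tau;u)$, which is $2$-Lipschitz in $u_I$. For each subgroup $\Sigma$, define
$$\phi_\Sigma(u)=\max\Big\{0,\ \min\Big\{1,\ \min_{\tau\notin\Sigma}\big(\ell(\tau)-1\big),\ \min_{\tau\in\Sigma}\big(\kappa-\ell(\tau)\big)\Big\}\Big\},$$
where an empty minimum is $+\infty$. This function is $2$-Lipschitz, and $\phi_\Sigma(u)>0$ implies (4).

Let $\Sigma^*$ be generated by $\{\tau:\ell(\tau)\le2\}$. Choose at most $N$ generators from this set, and lift them to elements of $G_I$ that move $u_I$ by at most $2$. Lemma B.1 gives $\ell\le2d^2\sqrt N\le\kappa-1$ on $\Sigma^*$. Hence $\phi_{\Sigma^*}(u)=1$.

Let $k=N^2$, and let the channel output $\Sigma$ with probability proportional to $\phi_\Sigma(u)^{2k}$. The square root of this distribution is $x/\|x\|$, where $x=(\phi_\Sigma^k)_\Sigma$ and $\|x\|\ge1$. By Hölder's inequality,
$$\sum_\Sigma\phi_\Sigma^{2k-2}\le\big(2^{N^2}\big)^{1/k}\Big(\sum_\Sigma\phi_\Sigma^{2k}\Big)^{1-1/k}\le2\|x\|^2 .$$
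Along any unit-speed segment of inputs, we therefore have almost everywhere
$$\big\|(x/\|x\|)'\big\|\le\frac{\|x'\|}{\|x\|}\le2\sqrt2\,k\le12d^4.$$
Integrating along the segment gives the sensitivity bound. ∎

## C Proof for sparse codes

*Proof of Lemma 5.3.* Let $m=\lfloor n/2\rfloor\ge n/3$. Choose each row of $A$ independently as the sum of three independent, uniformly random unit vectors of $\mathbb F_2^m$.

A given set of $j$ rows sums to zero only if its $3j$ unit vectors can be matched in equal pairs. This has probability at most $(3j/m)^{3j/2}$. So the probability that some nonempty set of at most $\delta n$ rows sums to zero is at most
$$\sum_{1\le j\le\delta n}\Big(\frac{en}j\Big)^j\Big(\frac{9j}n\Big)^{3j/2}\le\sum_{j\ge1}\big(27e\sqrt\delta\big)^j\le\sum_{j\ge1}3^{-j}<1.$$
Hence some $A$ satisfies part 2.

The image of $A$ has at most $2^{n/2}$ elements. A Hamming ball of radius $\delta n$ has at most $2^{H_2(\delta)n}<2^{n/2}$ elements, where $H_2$ is the binary entropy. So some $u$ lies at distance more than $\delta n$ from the image, which is part 1. ∎
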